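\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title[Finite-size corrections of the MaxTSP]{Finite-size corrections of the Euclidean Maximum Traveling Salesman Problem with positive power costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Hamiltonian cycle of largest cost through $N$ independent random points, when an edge of length $x$ costs $x^p$ with $p>0$, $p\ne1$. The points have a smooth density, bounded above and away from zero, on a bounded convex, polygonal or smooth connected domain. No symmetry of the domain and no regularity of the underlying transport map are assumed. In the plane we prove that the average maximal cost is $aN-(b+o(1))\log N$, and we identify $a$ and $b$. In dimension $d\ge3$ the correction has order exactly $N^{1-2/d}$. For uniform points on an interval we settle the case of even $N$ and $0<p<1$, left open by Caracciolo and Vanoni: the average exceeds their lower bound by an amount asymptotic to an explicit multiple of $(\log N)^4/N^3$.
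\end{abstract}

\maketitle

\section{Introduction}

The optimal cost of a random combinatorial problem is the ground-state energy of a disordered system~\cite{MPV}. Once its extensive part is known, the next question is the finite-size correction. In Euclidean problems the weights $w_{ij}=\phi(|x_i-x_j|)$ are correlated, and the answer depends strongly on the dimension $d$. For the bipartite matching with quadratic cost a logarithm appears at $d=2$~\cite{AKT}. Its coefficient was predicted in~\cite{CLPS}, proved in~\cite{AST}, and extended to general domains and to the bipartite traveling salesman problem in~\cite{CCDM,AGT}.

Our subject is the Maximum Traveling Salesman Problem (MaxTSP). On a line, the optimal cycles go back to Supnick~\cite{Sup} and Kalmanson~\cite{Kal}. Caracciolo and Vanoni~\cite{CV} describe them for $\phi(x)=x^p$ and obtain, for uniform points in $[0,1]$,
\begin{equation}\label{line}
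\E[E_{\max}]=
\begin{cases}
\dfrac{N}{p+1}-\dfrac12+\mathcal O(1/N), & p>1,\\[2mm]
\dfrac{N}{2^p}-\dfrac{p(3-p)}{2^{p+1}}+\mathcal O(1/N), & 0<p<1.
\end{cases}
\end{equation}
The second formula is derived there for odd $N$. For even $N$ it is proved only as a lower bound, and is expected to be an equality. The method rests on the ordering of the points, which is lost for $d\ge2$. In the plane, the leading term for $p=1$ is discussed in~\cite{DFM,FMRT}.

We extend the two-term expansion~\eqref{line} to the plane in both regions of $p$, for a large class of domains $\Omega$ and for smooth densities $\rho$ bounded above and away from zero:
\begin{equation}\label{plane}
\begin{gathered}
\E[E_{\max}]=aN-(b+o(1))\log N,\qquad a=\int_\Omega|x-Tx|^p\rho(x)\,dx,\\
b=\frac{p\sqrt{|p-1|}}{4\pi}\int_\Omega|x-Tx|^{p-2}\sqrt{\frac{\rho(x)}{\rho(Tx)}}\,dx .
\end{gathered}
\end{equation}
Here $T$ is the $\rho$-preserving map that makes $a$ largest. Under the same assumptions we find the order of the correction for $d\ge3$. We also prove the missing case of~\eqref{line}, with a much smaller error than was expected.

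The closest result to~\eqref{plane} is due to Xu~\cite{Xu}. For the matching of two independent planar samples with different laws, he finds a logarithmic coefficient of the same form, and also the constant term. He assumes that the optimal map is a smooth diffeomorphism up to the boundary. Such an assumption fails here even for the disc, where $T$ is discontinuous if $p<1$. Without regularity assumptions, the bounds of~\cite{CRLVP,MNW} on the transport correction are of order $\sqrt N$ in the plane, and reach $N^{1-2/d}$ only for $d\ge5$. Our main step is a bound of the right order that uses no regularity and is small on regions of small volume. It comes from a recursion in $N$, built on an identity of Xu, whose increments are controlled by the whole spectrum of a Hessian.

Section~\ref{problem} defines the problem and states the main theorem. Section~\ref{lemmas} contains three Lemmas. The general bound is proved in Section~\ref{bound} and the planar coefficient in Section~\ref{coefficient}. Section~\ref{average} gives explicit averages and treats even $N$ on the line. Conclusions follow in Section~\ref{end}, and Appendix~\ref{app} recalls the proof of Xu's identity.

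\section{The problem}\label{problem}

Call $\Omega\subset\R^d$ \emph{admissible} if it is open, connected, and a finite union of sets $\Phi(K)$, where $K$ is bounded, open and convex and $\Phi$ is a smooth diffeomorphism defined near $\bar K$. Bounded convex domains, simple polygons and bounded connected domains with smooth boundary are admissible.

Let $X_1,\dots,X_N$, $N\ge3$, be independent with density $\rho$ on $\Omega$. We write $\phi(x,y)$ for $\phi(|x-y|)$. A Hamiltonian cycle $h$ has cost $E(h)=\sum_{\{i,j\}\in h}\phi(X_i,X_j)$, and $E_{\max}=\max_hE(h)$. We call $\phi$ \emph{semiconvex} if $\phi(|x|)+\frac L2|x|^2$ is convex on $\R^d$ for some $L\ge0$. This includes $x^p$ for $p\ge1$, and does not require monotonicity.

For measures $\alpha,\beta$ of equal mass on $\bar\Omega$, let $\W(\alpha,\beta)$ be the maximum of $\int\phi\,d\pi$ over their couplings $\pi$. Set
\[
a=\W(\rho,\rho),\qquad \Delta_N=aN-\E[E_{\max}],\qquad
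\gamma_N=\begin{cases}1,&d=1,\\ \log N,&d=2,\\ N^{1-2/d},&d\ge3.\end{cases}
\]

\begin{thm}\label{main}
Let $\Omega\subset\R^d$ be admissible and $0<\inf_\Omega\rho\le\sup_\Omega\rho<\infty$.
\begin{enumerate}
\item[(i)] If $\phi$ is semiconvex, or $\phi(x)=x^p$ with $p>0$, then $0\le\Delta_N\le C\gamma_N$.
\end{enumerate}
Suppose also that $d\ge2$, $\rho\in C^\infty(\Omega)$ and $\phi(x)=x^p$ with $p>0$, $p\neq1$. Then the optimal coupling for $\W(\rho,\rho)$ is unique and is given by a map $T$. Moreover:
\begin{enumerate}
\item[(ii)] if $d=2$, then~\eqref{plane} holds, with $0<b<\infty$;
\item[(iii)] if $d\ge3$, then $\Delta_N\ge C^{-1}N^{1-2/d}$ for large $N$.
\end{enumerate}
The constant $C$ depends on $\Omega$, $\rho$ and $\phi$.
\end{thm}

For semiconvex $\phi$, Kantorovich duality and symmetry give a Lipschitz function $u$ on $\bar\Omega$ such that
\[
c(x,y):=u(x)+u(y)-\phi(x,y)\ge0,\qquad 2\int u\,d\rho=a .
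\]
The \emph{deficit} $\D(\mu)$ of a finite measure is the minimum of $\int c\,d\pi$ over couplings of $\mu$ with itself. Equivalently,
\begin{equation}\label{dual}
\D(\mu)=2\int u\,d\mu-\W(\mu,\mu)=\sup\Big\{2\int\psi\,d\mu:\ \psi(x)+\psi(y)\le c(x,y)\Big\}.
\end{equation}
One may restrict to $|\psi|\le\frac12\|c\|_\infty$. Thus $\D$ is convex, homogeneous, subadditive and Lipschitz in total variation.

\section{The main Lemmas}\label{lemmas}

A comparison on four points reduces concave powers to semiconvex costs.

\begin{lem}\label{concave}
Let $0<p<1$. For small $\delta>0$, replacing $x^p$ by the semiconvex cost $\tilde\phi(x)=\max(x,\delta)^p$ changes neither $a$ nor the optimal couplings, and changes $\E[E_{\max}]$ by an exponentially small amount.
\end{lem}

\begin{proof}
The function $\tilde\phi(|x|)$ is the maximum of a constant and a function with bounded Hessian, so $\tilde\phi$ is semiconvex. Choose $r$ so that every ball of radius $2r$ has $\rho$-mass at most $1/4$, and take $2\delta^p<(2-2^p)r^p$.

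Suppose that $|x-y|\le\delta$, and that $s=|x'-x|$ and $t=|y'-x|$ are at least $r$. Replacing $\{x,y\},\{x',y'\}$ by either of the other two matchings raises the $\tilde\phi$-cost by at least
\begin{equation}\label{exchange}
s^p+t^p-(s+t)^p-2\delta^p\ge(2-2^p)r^p-2\delta^p>0 .
\end{equation}
For every $x$, the support of a coupling of $\rho$ with itself contains such a pair $(x',y')$. Outside an exponentially unlikely event every ball of radius $r$ contains fewer than $N/2$ points, and then every Hamiltonian cycle also contains such a pair. Hence the optimizers for $\tilde\phi$ use no distance below $\delta$. Since $\tilde\phi\ge\phi$, the claim follows.
\end{proof}

Until the end of Section~\ref{coefficient} we make this replacement, so that $\phi$ is semiconvex. It can only increase $E_{\max}$, so the inequality $\Delta_N\ge0$ will carry over to the original cost.

Next we remove the constraint of having a single cycle, by patching in the spirit of~\cite{GG,CCDM}. Let $\mu_N=\sum_i\delta_{X_i}$.

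\begin{lem}\label{patch}
For any $N$ points in $\Omega$, $0\le\W(\mu_N,\mu_N)-E_{\max}\le C(1+N^{1-2/d})$. Consequently
\begin{equation}\label{reduce}
0\le\Delta_N-\E[\D(\mu_N)]\le C(1+N^{1-2/d}).
\end{equation}
\end{lem}

\begin{proof}
By Birkhoff's theorem, $\W(\mu_N,\mu_N)$ is the maximum of $\sum_i\phi(X_i,X_{\sigma(i)})$ over all permutations. This gives the first inequality.

Let $\sigma$ be optimal, and let $\xi_i$ be a subgradient at $X_i$ of the convex function $\phi(\cdot,X_{\sigma(i)})+\frac L2|\cdot|^2$. For every permutation $\tau$,
\[
0\le\sum_i\phi(X_i,X_{\sigma(i)})-\sum_i\phi(X_{\tau(i)},X_{\sigma(i)})\le\sum_i\xi_i\cdot(X_i-X_{\tau(i)})=:R(\tau).
\]
In particular $R(\tau^{-1})\ge0$. With $z_i=X_i+\xi_i$ we obtain
\[
R(\tau)\le R(\tau)+R(\tau^{-1})=\sum_i(\xi_i-\xi_{\tau(i)})\cdot(X_i-X_{\tau(i)})\le\frac14\sum_i|z_i-z_{\tau(i)}|^2 .
\]
The $z_i$ lie in a fixed cube, which is the image of $[0,1]$ under a $\frac1d$-H\"older curve. Pick one index in each cycle of $\sigma$, and let $\tau$ permute these indices cyclically in the order of their $z_i$ along the curve. The last sum is then at most $C(1+N^{1-2/d})$, and $\sigma\tau^{-1}$ is a single cycle.
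\end{proof}

The third Lemma covers most of a set by few convex cells, on each of which a convex function is nearly affine. The use of a volume product to balance points against slopes comes from polytope approximation~\cite{AFM}. We write $S^r$ for the closed $r$-neighborhood of $S$.

\begin{lem}\label{cells}
Let $K\subset\R^d$ be bounded and convex, $\emptyset\neq S\subset K$, and $0<\sqrt h<r\le1$. Let $V$ be smooth on $K^r$, with $D^2V\ge I$ and $|\nabla V|\le B$. There is a random finite family of convex subsets of $K$, with disjoint interiors and diameters at most $\sqrt{8h}$, such that:
\begin{enumerate}
\item[(a)] on each cell, $0\le V-\ell\le h$ for some affine function $\ell$;
\item[(b)] each $x\in S$ is covered with probability at least $3/4$;
\item[(c)] the mean number of cells is at most $C(d,B)\,|S^{\sqrt h}|^{1/2}h^{-d/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\ell_\xi$ be the largest affine minorant of $V$ on $K^r$ with slope $\xi$. Given a finite set of slopes, the cell of $\xi$ consists of the points of $K$ where $\ell_\xi$ is the largest of the chosen minorants and $V-\ell_\xi\le h$. These cells are convex, have disjoint interiors and satisfy (a). The diameter bound follows from $D^2V\ge I$. A point $x$ is covered exactly when a chosen slope lies in the convex set
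\[
\Xi=\{\xi:\ V(x)-\ell_\xi(x)\le h\}\subset\{|\xi|\le B+1\}.
\]

Fix $x\in S$ and put $\bar V(v)=V(x+v)-V(x)-\nabla V(x)\cdot v\ge\frac12|v|^2$. Then $\nabla V(x+v)\in\Xi$ if and only if $v\cdot\nabla\bar V(v)-\bar V(v)\le h$. Consider the symmetric convex body
\[
M=\{|v|\le\sqrt h:\ \bar V(v)+\bar V(-v)\le h\}.
\]
If $2v\in M$, then $v\cdot\nabla\bar V(v)\le\bar V(2v)\le h$. Therefore
\begin{equation}\label{inclusion}
\nabla V(x+\tfrac12M)\subset\Xi .
\end{equation}

Now take $v\in\partial M$, with its sign chosen so that $\bar V(v)\ge h/2$. Let $t\in[0,1]$ be maximal with $\nabla V(x+tv)\in\Xi$. If $t=1$, then $v\cdot\nabla\bar V(v)\ge\bar V(v)\ge h/2$. If $t<1$, then $tv\cdot\nabla\bar V(tv)\ge h$. As $\nabla V(x)\in\Xi$, in both cases the support function of $\Xi-\Xi$ at $v$ is at least $h/2$. Hence $\Xi-\Xi\supset\frac h2M^\circ$, where $M^\circ$ is the polar body. John's theorem gives $|\Xi-\Xi|\le C_d|\Xi|$ and $|M||M^\circ|\ge C_d^{-1}$, so that
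\begin{equation}\label{product}
|\Xi|\,|M|\ge c_d\,h^d .
\end{equation}

Draw slopes from a Poisson process of intensity $\alpha$ on $\{|\xi|\le B+1\}$. Add the gradients of $V$ at the points of an independent Poisson process of intensity $\beta$ on $S^{\sqrt h}$. By~\eqref{inclusion} and~\eqref{product}, the probability of missing $\Xi$ is at most
\[
\exp\big(-\alpha|\Xi|-2^{-d}\beta|M|\big)\le\exp\big(-c_d'\sqrt{\alpha\beta h^d}\big).
\]
Taking $\alpha=C|S^{\sqrt h}|^{1/2}h^{-d/2}$ and $\beta=C|S^{\sqrt h}|^{-1/2}h^{-d/2}$ with $C$ large gives (b) and (c).
\end{proof}

\section{The bound in any dimension}\label{bound}

Let $U\subset\Omega$ be admissible, and let $\omega$ be a probability density on $U$ with $\sup\omega/\inf\omega\le\Lambda$. In this section $C$ depends only on $\Omega$, $\phi$ and $\Lambda$, while $C_U$ may also depend on $U$. The cost enters the estimates only through $L$ and local Lipschitz bounds. By mollification we may therefore assume that $\phi(|x|)$ is smooth.

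\subsection{A spectral estimate}
Fix $y_1,\dots,y_n\in\bar\Omega$, a temperature $\theta>0$ and prices $\psi\in\R^n$. Define
\[
v(x)=\theta\log\sum_je^{(\phi(x,y_j)-\psi_j)/\theta},\qquad H(\psi)=\int v\,d\omega .
\]
Let $\pi_j(x)=e^{(\phi(x,y_j)-\psi_j-v(x))/\theta}$ be the Gibbs weights, and $w_j=\int\pi_j\,d\omega$. For $f\in\R^n$ let $\bar f(x)$ be its mean under $\pi(x)$, and put $e_f(x)=\theta^{-1}\Var_{\pi(x)}f$. Then $\nabla H=-w$, and
\begin{equation}\label{forms}
\mathcal E(f):=D^2H[f,f]=\int e_f\,d\omega,\qquad \Var_wf=\Var_\omega\bar f+\theta\,\mathcal E(f).
\end{equation}
The form $\mathcal E$ is positive definite on $\R^n$ modulo constants. Let $s_1\ge\dots\ge s_{n-1}$ be the eigenvalues of the form $\Var_\omega\bar f$ relative to $\mathcal E$.

Bounds on the top eigenvalue through the Brascamp--Lieb inequality underlie the stability results of~\cite{DM,KLM}. We need all the eigenvalues.

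\begin{lem}\label{spectrum}
Uniformly in $n$, $y$, $\psi$ and $\theta$,
\[
s_1\le C_U,\qquad \sum_{k<n}s_k\le C|U|^{1/d}\gamma_n+C_U .
\]
\end{lem}

\begin{proof}
The function $V=v+\frac{L+1}2|x|^2$ has a locally bounded gradient, uniformly in the parameters. Differentiation gives
\[
D^2V\ge I+\theta^{-1}\Cov_{\pi(x)}(\nabla_x\phi),\qquad \nabla\bar f=\theta^{-1}\Cov_{\pi(x)}(f,\nabla_x\phi).
\]
By Cauchy--Schwarz, $\nabla\bar f\cdot(D^2V)^{-1}\nabla\bar f\le e_f$.

The Brascamp--Lieb inequality~\cite{BL} states that $\Var g\le\E[\nabla g\cdot(D^2\Psi)^{-1}\nabla g]$ for a density proportional to $e^{-\Psi}$ on a convex set, when $D^2\Psi>0$. Let $P\subset U$ be convex with $0\le V-\ell\le h$ on $P$, and take $\Psi=(V-\ell)/h$. We obtain
\begin{equation}\label{poincare}
\min_{m\in\R}\int_P(\bar f-m)^2\,d\omega\le3\Lambda h\int_Pe_f\,d\omega .
\end{equation}

Write $U=\bigcup_{i=1}^q\Phi_i(K_i)$. The functions $\phi(\Phi_i(\cdot),y)$ are uniformly Lipschitz and semiconvex near $\bar K_i$. So~\eqref{poincare} also holds in each chart, with its own function $V$ and with $C_U$ in place of $3\Lambda$. Taking the whole of $K_i$ as a cell gives a Poincar\'e inequality on $\Phi_i(K_i)$. These open sets have a connected intersection graph. Comparing the constants $m$ on their overlaps gives $s_1\le C_U$.

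Now let $t>0$ be small. We cover $U$ by $q+1$ random families of cells. Let $S_0$ be the union of the closed cubes of a fine grid that lie in $U$. Apply Lemma~\ref{cells} to $S_0$, with $K$ a ball containing $\Omega$ and $h=t/(24\Lambda)$, and intersect the cells with these cubes. For small $t$ each cell gives at most $2^d$ pieces. We get on average at most $C|U|^{1/2}t^{-d/2}$ cells, each satisfying~\eqref{poincare} with constant $t/8$.

In the $i$-th chart, apply the Lemma to $S_i=K_i\setminus\Phi_i^{-1}(S_0)$ with $h=t/C_U$, so that the constant in~\eqref{poincare} is $t/(8q)$. The set $S_i$ lies in a layer along $\partial K_i$ whose width tends to zero with the mesh. Fix the mesh small enough. Then there is $t_U>0$ such that, for $t\le t_U$, the union $\mathcal P$ of all the families satisfies
\[
\E|\mathcal P|\le C|U|^{1/2}t^{-d/2}.
\]
Each point of $U$ is covered with probability at least $3/4$.

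Suppose $s_k\ge t$. Choose $f_1,\dots,f_k$ such that the $\bar f_l$ are orthonormal in $L^2(\omega)$ and $\mathcal E(f_l)\le1/t$. For each cell of positive volume,
\[
\int_P\bar f_l^{\,2}\,d\omega=\frac1{\omega(P)}\Big(\int_P\bar f_l\,d\omega\Big)^2+\min_m\int_P(\bar f_l-m)^2\,d\omega .
\]
By Bessel's inequality the first term, summed over $l$, is at most $1$. The second term, summed over all cells, is at most $\frac t4\mathcal E(f_l)\le\frac14$. Averaging over $\mathcal P$ gives $\frac34k\le\E|\mathcal P|+\frac14k$. Hence $k\le C|U|^{1/2}t^{-d/2}$.

Thus at most $C_U$ eigenvalues exceed $t_U$, and all the others satisfy $s_k\le C|U|^{1/d}k^{-2/d}$. Summing over $k$ completes the proof.
\end{proof}

\subsection{A recursion in the number of points}
For $w$ in the simplex of probability vectors, let $F_0(w)=\W(\omega,\sum_jw_j\delta_{y_j})$. Xu's averaging identity~\cite[Theorem 2]{Xu} states that, for independent $X_1,\dots,X_n$ with law $\omega$,
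\begin{equation}\label{xu}
\frac1n\,\E\Big[\max_\sigma\sum_i\phi(X_i,y_{\sigma(i)})\Big]=\langle F_0\rangle ,
\end{equation}
where $\langle\cdot\rangle$ is the uniform average on the simplex. Let $\langle\cdot\rangle_\partial$ be the uniform average on its boundary.

\begin{lem}\label{recursion}
For $n\ge2$, $\ n(n-1)\big(\langle F_0\rangle-\langle F_0\rangle_\partial\big)\le C|U|^{1/d}\gamma_n+C_U$.
\end{lem}

\begin{proof}
In the open simplex let $F(w)=\min_\psi\,[H(\psi)+w\cdot\psi]$. By duality, $0\le F-F_0\le\theta\log n$. The function $F$ is smooth, $\nabla F$ is the minimizer $\psi$ modulo constants, and $D^2F=-(D^2H)^{-1}$. By~\eqref{forms},
\[
\mathcal LF:=\sum_{i,j}(w_i\delta_{ij}-w_iw_j)\,\partial_i\partial_jF=-\sum_{k<n}(s_k+\theta).
\]
Up to a factor $2$, $\mathcal L$ is the Wright--Fisher generator. To integrate it, consider the vector field $J_i=\sum_jw_iw_j(\psi_i-\psi_j)$, which is tangent to the simplex, and let $\bar w$ be the barycenter. The divergence within the simplex is $\operatorname{div}J=\mathcal LF-n(w-\bar w)\cdot\nabla F$. Therefore
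\[
\operatorname{div}\big(J+n(w-\bar w)F\big)=\mathcal LF+n(n-1)F .
\]

Integrate over concentric simplices increasing to the whole one. The form of the Gibbs weights gives $|\psi_i-\psi_j|\le C+\theta|\log(w_i/w_j)|$. So $J_i\to0$ uniformly as $w_i\to0$, and the flux of $J$ vanishes in the limit. The normal component of $w-\bar w$ is the same constant on all faces, and the case $F=1$ fixes its normalization. It follows that
\[
n(n-1)\big(\langle F_0\rangle-\langle F_0\rangle_\partial\big)=\Big\langle\sum_{k<n}s_k\Big\rangle+\mathcal O_n(\theta).
\]
Apply Lemma~\ref{spectrum} and let $\theta\to0$.
\end{proof}

\begin{thm}\label{general}
If $\mu$ is the sum of unit masses at $N$ independent points with law $\omega$, then
\begin{equation}\label{crude}
\E[\D(\mu)]\le N\D(\omega)+C|U|^{1/d}\gamma_N+C_U .
\end{equation}
If $(1+\zeta)\rho$ is a probability density and $\|\zeta\|_\infty\le1/4$, then, with $\Lambda=\sup\rho/\inf\rho$,
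\begin{equation}\label{stable}
\D\big((1+\zeta)\rho\big)\le C\|\zeta\|_\infty^2 .
\end{equation}
\end{thm}

\begin{proof}
Draw the $y_j$ independently from $\omega$, and let $m_n$ be the average of~\eqref{xu}. A face of the simplex corresponds to $n-1$ targets, so the average of $\langle F_0\rangle_\partial$ is $m_{n-1}$. By the law of large numbers, $m_n\to\W(\omega,\omega)$. Lemma~\ref{recursion} then gives
\[
n\big(\W(\omega,\omega)-m_n\big)\le n\sum_{k>n}\frac{C|U|^{1/d}\gamma_k+C_U}{k(k-1)}\le C|U|^{1/d}\gamma_n+C_U .
\]
Match two disjoint groups of $n=\lfloor N/2\rfloor$ sample points optimally, and use each edge in both directions. This shows $\E[\W(\mu,\mu)]\ge2nm_n-C$, and~\eqref{crude} follows from~\eqref{dual}.

For the second claim take $U=\Omega$ and $\omega=\rho$. In a direction $\dot w$ tangent to the simplex,
\[
-D^2F[\dot w,\dot w]=\sup_f\frac{(\dot w\cdot f)^2}{\mathcal E(f)}\le(s_1+\theta)\sum_j\frac{\dot w_j^2}{w_j}.
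\]
Lump the measures $(1+2t\zeta)\rho$, $|t|\le1$, on a fine finite partition and integrate this bound twice in $t$. Letting $\theta$ and the mesh tend to zero gives
\[
2\W(\rho,\rho)-\W(\rho,(1+2\zeta)\rho)-\W(\rho,(1-2\zeta)\rho)\le C\|\zeta\|_\infty^2 .
\]
The left side is the sum of the two minimal $c$-costs of transporting $\rho$ to $(1\pm2\zeta)\rho$, and both are nonnegative. The average of the first coupling and its transpose couples $(1+\zeta)\rho$ with itself. This proves~\eqref{stable}.
\end{proof}

Since $\D(\rho)=0$, equations~\eqref{reduce} and~\eqref{crude} prove Theorem~\ref{main}(i).

\section{The explicit coefficient for $d=2$}\label{coefficient}

We now assume that $d\ge2$, that $\rho$ is smooth, and that $\phi$ is a power $p\ne1$, modified as in Lemma~\ref{concave} if $p<1$.

\subsection{The optimal map}
We use the partial regularity theorem of De Philippis and Figalli~\cite[Theorem 1.3]{DF}. Let $\mathcal X,\mathcal Y$ be bounded open sets carrying smooth probability densities bounded above and away from zero. Suppose that the cost is smooth with bounded $C^2$ norm on $\mathcal X\times\mathcal Y$, that its gradient in each variable is injective in the other, and that its mixed Hessian is invertible. Then the optimal map is a smooth diffeomorphism between open subsets of full measure of $\mathcal X$ and $\mathcal Y$. Our costs may violate these conditions near the diagonal, so we localize.

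\begin{lem}\label{map}
The optimal coupling is unique and is given by a map $T$. On an open set $\mathcal R\subset\Omega$ of full measure, $T$ is a smooth involution without fixed points, and $c(x,y)=0$ only for $y=Tx$. Locally uniformly in $z\in\mathcal R$,
\begin{equation}\label{taylor}
c(x,Tz)=\tfrac12(x-z)\cdot A(z)(x-z)+\mathcal O(|x-z|^3),
\end{equation}
where $A$ is smooth and positive definite, with
\begin{equation}\label{det}
\det A(z)=p^d\,|p-1|\,|z-Tz|^{d(p-2)}\,\frac{\rho(z)}{\rho(Tz)} .
\end{equation}
\end{lem}

\begin{proof}
The set $\mathcal S=\{c=0\}$ is compact and symmetric, and it contains the support of every optimal coupling. Its sections $\mathcal S(x)$ are therefore nonempty. Exchanging partners between two pairs of $\mathcal S$ cannot raise the $\phi$-cost. So $\mathcal S$ has at most one diagonal point if $p>1$. If $p<1$ it has no pair at distance $\le\delta$, by~\eqref{exchange}.

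If $u$ is differentiable at $x\in\Omega$ and $y\in\mathcal S(x)$, then $\nabla u(x)=p|x-y|^{p-2}(x-y)$. As in~\cite{GM}, this determines $y=Tx$, because $p\neq1$. Uniqueness follows.

For almost every $x_0$, $\mathcal S(x_0)$ is one point different from $x_0$. Take a small open ball $\mathcal X$ around $x_0$ and put $\mathcal Y=\{y\in\Omega:\mathcal S(y)\subset\mathcal X\}$. By compactness of $\mathcal S$, the set $\mathcal Y$ is open and close to $Tx_0$. The optimal coupling restricts to an optimal coupling of $\rho|_{\mathcal X}$ and $\rho|_{\mathcal Y}$, and the cited theorem applies to the cost $-|x-y|^p$ on $\mathcal X\times\mathcal Y$.

Let $\mathcal R$ be the union of the resulting regular subsets of all these $\mathcal X$ and $\mathcal Y$. There $\nabla u$ agrees almost everywhere with the smooth function $\nabla_x\phi(x,Tx)$. So $u$ is smooth and $\mathcal S(x)=\{Tx\}$ throughout $\mathcal R$.

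Taylor's formula gives~\eqref{taylor}, with $A=D^2u-D^2_{xx}\phi\ge0$. Differentiating $\nabla u(x)=\nabla_x\phi(x,Tx)$ gives $A=D^2_{xy}\phi\;DT$. Since $|\det DT|=\rho/(\rho\circ T)$, we obtain~\eqref{det}, and hence $A>0$.
\end{proof}

This already proves Theorem~\ref{main}(iii). For $x$ in a fixed closed ball in $\mathcal R$, the Lemma and compactness give $c(x,y)\ge c_0|y-Tx|^2$ for all $y$. Given $X_i=x$, with probability at least $1/2$ no sample point lies within $c_1N^{-1/d}$ of $Tx$, if $c_1$ is small. Now use $\D(\mu_N)\ge\sum_i\min_jc(X_i,X_j)$ and~\eqref{reduce}.

\subsection{A partition of the domain}
Let $d=2$ and fix a small $\varepsilon>0$. Choose a direction $\nu$ such that $(Tx-x)\cdot\nu\ne0$ almost everywhere. The map $T$ exchanges the two open subsets of $\mathcal R$ on which this quantity is positive and negative. Vitali's theorem in the first subset gives finitely many small closed discs $Q_l$ with the following properties.
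\begin{enumerate}
\item The sets $Q_l$, $TQ_l$ are pairwise disjoint, and their complement $U$ in $\Omega$ has area at most $\varepsilon$.
\item Let $A_l$ be the value of $A$ at the center of $Q_l$, and $q_l(v)=\frac12v\cdot A_lv$. Then
\[
(1-\varepsilon)\,q_l(x-z)\le c(x,Tz)\le(1+\varepsilon)\,q_l(x-z),\qquad x,z\in Q_l .
\]
\end{enumerate}
The set $U$ is obtained by removing disjoint smooth closed discs from the interior of $\Omega$, so it is admissible. It is $T$-invariant up to a null set, so $\D(\rho|_U)=0$.

In linear coordinates for which $q_l(v)=|v|^2$, the area of $Q_l$ is $\alpha_l=\frac12\sqrt{\det A_l}\,|Q_l|$. By~\eqref{det}, the measure $\sqrt{\det A}\,dx$ is $T$-invariant and has total mass $4\pi b$, possibly infinite at this stage. Therefore
\begin{equation}\label{riemann}
b_\varepsilon:=\frac1\pi\sum_l\alpha_l=\frac{1+\mathcal O(\varepsilon)}{4\pi}\int_{\Omega\setminus U}\sqrt{\det A}\,dx\longrightarrow b\qquad(\varepsilon\to0).
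\end{equation}

\subsection{The upper bound on the deficit}
We use the following case of~\cite[Theorem 1.2]{AGT}. Take two independent samples of sizes $n$ and $n'\sim n$ from a H\"older density, bounded above and away from zero, on a bounded connected planar Lipschitz domain of area $\alpha$. The mean quadratic transport cost between their normalized empirical measures is $(\frac{\alpha}{2\pi}+o(1))\frac{\log n}n$.

Let $P$ range over the sets $Q_l$, $TQ_l$ and $U$. Let $N_P$ be the number of points in $P$ and $\hat\mu_P$ their normalized empirical measure. We condition on the counts. We may assume $|N_P/N-\rho(P)|\le N^{-1/3}$ for all $P$, as the opposite event contributes $o(1)$. Split
\begin{equation}\label{split}
\begin{gathered}
\mu_N=(1-\varepsilon)N\sum_P\rho(P)\hat\mu_P+\varepsilon N\sum_Pr_P\hat\mu_P,\\
r_P=\rho(P)+\frac{N_P/N-\rho(P)}{\varepsilon}.
\end{gathered}
\end{equation}
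For large $N$ the $r_P$ form a probability vector. We use the subadditivity of $\D$. Below, $C$ does not depend on $\varepsilon$ or on the partition.

The images under $T$ of the points in $TQ_l$ are independent with law $\rho(\cdot\,|\,Q_l)$. Couple $\hat\mu_{Q_l}$ and $\hat\mu_{TQ_l}$ by the cited result, in both directions. Together these parts of the first sum cost at most $((1+\varepsilon)b_\varepsilon+o(1))\log N$ on average. By~\eqref{crude}, the part $P=U$ costs at most $C\sqrt\varepsilon\log N+C_U$.

For the second sum, let $n=\lfloor N/2\rfloor$ and draw $(n_P)$ from the multinomial law with parameters $n$ and $(r_P)$. Select $n_P$ of the points in $P$ uniformly without replacement. In the exponentially unlikely case $n_P>N_P$, complete them with fresh points of law $\rho(\cdot\,|\,P)$. Call the resulting counting measure $\mu'$.

Given the counts $N_P$, the measure $\mu'$ is an independent sample of size $n$ from $\rho'=\sum_Pr_P\,\rho(\cdot\,|\,P)$. Given all the original points, its mean is $n\sum_Pr_P\hat\mu_P$, up to $o(1)$ in total variation. Jensen's inequality and Theorem~\ref{general} on $\Omega$ give, conditionally on the counts,
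\[
n\,\E\Big[\D\Big(\sum_Pr_P\hat\mu_P\Big)\Big]\le\E[\D(\mu')]+o(1)\le Cn\max_P\Big|\frac{r_P}{\rho(P)}-1\Big|^2+C\log N .
\]
For fixed $\varepsilon$ and a fixed partition, the first term on the right has bounded average over the counts. So the second sum in~\eqref{split} costs at most $C\varepsilon\log N+\mathcal O(1)$. Altogether
\begin{equation}\label{upper}
\limsup_{N\to\infty}\frac{\E[\D(\mu_N)]}{\log N}\le(1+\varepsilon)b_\varepsilon+C\sqrt\varepsilon .
\end{equation}

\subsection{The lower bound on the deficit}
We insert in~\eqref{dual} a regularized electrostatic potential, following the idea of~\cite{CLPS,AST}. Fix $Q=Q_l$, use coordinates in which $q_l(v)=|v|^2$, and let $\tilde\rho$ be the density of $\rho$ in these coordinates. Define a charge and a position by
\[
(s(x),z(x))=(1,x)\ \text{ on }Q,\qquad (s(x),z(x))=(-1,Tx)\ \text{ on }TQ,
\]
and set $s=0$ elsewhere. Write $s_i=s(X_i)$ and $Z_i=z(X_i)$. On $\{s_i\ne0\}$ the position $Z_i$ has density $2\tilde\rho$. Given the positions, the nonzero charges are independent fair signs.

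Fix a compact $Q'$ in the interior of $Q$ with area at least $(1-\varepsilon)\alpha_l$. Let $\chi$ be a smooth cutoff, equal to $1$ near $0$, with $Q'+\operatorname{supp}\chi$ in the interior of $Q$. With $\lambda=N^{-1/2}(\log N)^2$, put
\[
G(z)=-\frac{\chi(z)}{4\pi}\log(|z|^2+\lambda^2),\qquad g(z)=\frac2N\sum_{j:\,Z_j\in Q'}\frac{s_j\,G(z-Z_j)}{\tilde\rho(Z_j)} .
\]
At a fixed $z$, $D^2g$ is an average of $N$ independent centered terms, each with size and variance $\mathcal O(\lambda^{-2})$. Third derivatives are $\mathcal O(\lambda^{-3})$. Bernstein's inequality on a grid of polynomial size shows that $\|D^2g\|_\infty\le1/\log N$, except with probability smaller than any power of $1/N$. In that case $\|g\|_{C^1}=o(1)$, because $g$ has compact support, and
\begin{align*}
g(z)-g(z')&\le\tfrac12\big(\nabla g(z)+\nabla g(z')\big)\cdot(z-z')+o(1)|z-z'|^2\\
&\le\tfrac18|\nabla g(z)|^2+\tfrac18|\nabla g(z')|^2+(1+o(1))|z-z'|^2 .
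\end{align*}

On each $Q_l\cup TQ_l$ define
\[
\psi(x)=(1-2\varepsilon)\big[s(x)\,g(z(x))-\tfrac18|\nabla g(z(x))|^2\big],
\]
and set $\psi=0$ elsewhere. For large $N$ the last inequality gives $\psi(x)+\psi(y)\le c(x,y)$ on $Q_l\times TQ_l$ and on its transpose. For any other pair with $\psi(x)\neq0$ or $\psi(y)\ne0$, Lemma~\ref{map} and compactness bound $c(x,y)$ below by a positive constant, while $\|\psi\|_\infty=o(1)$. Thus $\psi$ is allowed in~\eqref{dual}. The exceptional event contributes $o(1)$ to the averages, since $\psi$ is always polynomially bounded.

Both $G(0)$ and $\int|\nabla G|^2$ are asymptotic to $\frac1{4\pi}\log N$, and $\int|z||\nabla G|^2$ is bounded. Also $\nabla G(0)=0$. Averaging over the signs removes the cross terms, so that
\begin{align*}
\E\sum_is_i\,g(Z_i)&=4G(0)|Q'|\sim\frac{|Q'|}{\pi}\log N,\\
\E\sum_is_i^2|\nabla g(Z_i)|^2&=16\,\frac{N-1}N\int_{Q'}\!\int|\nabla G(z'-z)|^2\,\frac{\tilde\rho(z')}{\tilde\rho(z)}\,dz'dz\sim\frac{4|Q'|}{\pi}\log N .
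\end{align*}
Summing over $l$ in~\eqref{dual} gives
\begin{equation}\label{lower}
\liminf_{N\to\infty}\frac{\E[\D(\mu_N)]}{\log N}\ge(1-2\varepsilon)(1-\varepsilon)\,b_\varepsilon .
\end{equation}
Let $\varepsilon\to0$. By~\eqref{riemann}, \eqref{lower} and part (i), $b$ is finite. Then~\eqref{upper}, \eqref{lower} and~\eqref{reduce} prove Theorem~\ref{main}(ii).\qed

\section{Average optimal cost}\label{average}

\subsection{The region $p>1$}
For $p=2$ and uniform points, $T$ drops out of the coefficient. On every admissible planar domain,
\[
b=\frac{|\Omega|}{2\pi}.
\]
If $\Omega$ and $\rho$ are symmetric about the origin, the inequality $|x-y|^p\le2^{p-1}(|x|^p+|y|^p)$ shows that $Tx=-x$. Hence, for $d=2$,
\[
a=2^p\int_\Omega|x|^p\rho(x)\,dx,\qquad b=\frac{2^{p-4}\,p\sqrt{p-1}}{\pi}\int_\Omega|x|^{p-2}\,dx ,
\]
and $b$ does not depend on the density. For example, the unit square with uniform points and $p=2$ has average maximal cost $\frac23N-(\frac1{2\pi}+o(1))\log N$.

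\subsection{The region $0<p<1$ in the disc}
We have $|x-y|^p\le(|x|+|y|)^p$. By concavity, the average of the right side is largest when the two radii are coupled in opposite order. For uniform points in the unit disc this gives $Tx=-\sqrt{1-|x|^2}\;x/|x|$, which is discontinuous at the origin. With
\[
I(q)=\int_0^1\big(\sqrt t+\sqrt{1-t}\big)^q\,dt
\]
we find $a=I(p)$ and $b=\frac14\,p\sqrt{1-p}\;I(p-2)$.

\subsection{The region $0<p<1$ on the line}
Let $N=2k$, order the points as $x_1<\dots<x_N$, and read indices modulo $N$. Start from the $N$ edges $\{i,i+k-1\}$. For $1\le j\le k$, obtain $h_j$ by replacing $\{j+1,j+k\}$ and $\{j,j+k+1\}$ with $\{j,j+k\}$ and $\{j+1,j+k+1\}$. These are Hamiltonian cycles, and one of them is optimal~\cite{Kal,CDMV,CV}. The lower bound of~\cite{CV} for uniform points is the average cost of $\bar h=h_k$:
\[
\E[E(\bar h)]=\frac{\Gamma(N+1)}{\Gamma(N+p+1)}\big[(k-1)(\kappa_{k-1}+\kappa_{k+1})+2\kappa_k\big],\qquad \kappa_m=\frac{\Gamma(m+p)}{\Gamma(m)} .
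\]

\begin{thm}\label{even}
For independent uniform points in $[0,1]$ and fixed $0<p<1$, as $N\to\infty$ through even values,
\begin{align*}
\E[E_{\max}]-\E[E(\bar h)]&\sim\frac{p(1-p)^2}{2^{p+3}}\,\frac{(\log N)^4}{N^3},\\
\mathbb P(\bar h\text{ is not optimal})&\sim\frac{1-p}4\,\frac{(\log N)^2}N .
\end{align*}
In particular, \eqref{line} holds also for even $N$.
\end{thm}

\begin{proof}
With $x_0=0$ and $x_{N+1}=1$, write $x_{i+1}-x_i=\eta_i/S$. Here $\eta_0,\dots,\eta_N$ are independent standard exponentials, and their sum $S$ is independent of the points. By homogeneity we may use the spacings $\eta_i$ and divide average costs by $\E[S^p]\sim(2k)^p$.

Put $L_j=\eta_{j+1}+\dots+\eta_{j+k-1}$ for $0\le j\le k$. The replacement defining $h_j$ raises the cost by
\begin{align*}
B_j&=p(1-p)\int_0^{\eta_j}\!\!\int_0^{\eta_{j+k}}(L_j+s+t)^{p-2}\,ds\,dt\qquad(j<k),\\
B_k&=p\int_0^{\eta_k}\big[(L_0+s)^{p-1}+(L_k+s)^{p-1}\big]\,ds .
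\end{align*}
Thus $E_{\max}-E(\bar h)=(\max_{j<k}B_j-B_k)_+$.

Except with probability smaller than any power of $1/N$, we have $|L_j-k|\le k^{2/3}$ and $\eta_i\le k^{2/3}$ for all $i,j$. The exceptional event is negligible by Cauchy--Schwarz. Outside it, with uniform errors,
\[
\max_{j<k}B_j=(1+o(1))\,p(1-p)k^{p-2}M,\qquad B_k=(1+o(1))\,2pk^{p-1}\eta_k ,
\]
where $M=\max_{1\le j<k}\eta_j\eta_{j+k}$ is independent of $\eta_k$.

The $k-1$ products in $M$ are independent, and
\[
e^{-2\sqrt t}\le\mathbb P(\eta_1\eta_2>t)\le\mathbb P(\eta_1+\eta_2>2\sqrt t)=(1+2\sqrt t)\,e^{-2\sqrt t}.
\]
Hence $M/(\log N)^2\to1/4$ in every $L^q$ with $q<\infty$. Moreover $\mathbb P(\eta_k<t)=t+\mathcal O(t^2)$ and $\E(t-\eta_k)_+=\frac12t^2+\mathcal O(t^3)$. Apply these conditionally on $M$, with $t=(1\pm o(1))(1-p)M/(2k)$. The probability that $\bar h$ is not optimal is asymptotic to $(1-p)\E[M]/(2k)$. The average gap is asymptotic to
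\[
\frac{2pk^{p-1}}{(2k)^p}\cdot\frac{(1-p)^2\,\E[M^2]}{8k^2}.
\]
Substituting the moments of $M$ gives both formulas.
\end{proof}

\section{Conclusions}\label{end}

The first correction to the average cost of the MaxTSP can be found without knowing the optimal cycle. For uniform points in the unit disc, the counterpart of~\eqref{line} is
\[
\E[E_{\max}]=
\begin{cases}
\dfrac{2^{p+1}}{p+2}\,N-2^{p-3}\sqrt{p-1}\,\log N+o(\log N), & p>1,\\[3mm]
I(p)\,N-\dfrac{p\sqrt{1-p}}4\,I(p-2)\log N+o(\log N), & 0<p<1.
\end{cases}
\]
Formula~\eqref{plane} covers every admissible planar domain, with a smooth density bounded above and away from zero. The singular set of the optimal map adds nothing to the logarithmic term.

We have not determined the constant term in the plane, or shown that $\Delta_N/N^{1-2/d}$ converges for $d\ge3$. For $p=1$ we give only the upper bound of Theorem~\ref{main}(i). The region $p<0$, where short edges dominate, is outside the scope of this method.

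\appendix
\section{The averaging identity}\label{app}

For completeness we prove~\eqref{xu}, along the lines of~\cite{Xu}. Call the $X_i$ sources. Add a small bounded independent continuous noise to each weight $\phi(X_i,y_j)$, and regard it as part of source $i$. Ties then have probability zero, and both sides of~\eqref{xu} are recovered as the noise vanishes.

For a set $\mathcal B$ of $n-1$ sources of unit mass, give each target the demand $(n-1)/n$, and let $\psi$ be optimal dual prices. Call $(i,j)$ \emph{tight} if $j$ maximizes $\phi(X_i,y_j)-\psi_j$. Any $s\ge1$ sources of $\mathcal B$ have more than $s$ tight neighbors. By Hall's theorem, for each $j$ there is a tight matching of $\mathcal B$ onto the targets other than $j$. These matchings are optimal, and their values determine $\psi$ up to a constant.

Let $w_j$ be the probability, given $\mathcal B$, that a new source is tight with $j$. Adding one source produces a perfect matching that is tight, and therefore optimal. In it, the conditional mean weight of the new edge is $F_0(w)$. By exchangeability, the left side of~\eqref{xu} equals $\E[F_0(w)]$.

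It remains to show that $w$ is uniform. Add $k$ new sources, and let $r_j$ of them be tight with $j$. For each $j$ we get the optimal assignment of all $n-1+k$ sources with demands $r_i+1-\delta_{ij}$. The set $\mathcal B$ consists exactly of the sources whose target is not the same in all these $n$ assignments. So, for a fixed collection of $n-1+k$ sources, the map $\mathcal B\mapsto r$ is injective. There are $\binom{n-1+k}{k}$ choices both of $\mathcal B$ and of $r$, so it is bijective. By exchangeability $r$ is uniform, that is,
\[
\frac{k!}{\prod_jr_j!}\;\E\prod_jw_j^{r_j}=\binom{n-1+k}{k}^{-1}.
\]
These are the moments of the uniform law on the simplex.

\end{document}
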